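\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Minimax confidence intervals for arbitrary parameters\\ under constrained dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We determine, up to logarithmic factors, the minimax width of a confidence interval for any parameter of an unrestricted distribution, when the dependency graph of the data is unknown but its degrees are at most $d\ge1$. For every parameter, an interval centered at the plug-in estimate is minimax to within a factor of order $\log^2 n$. For fixed $d$ the factor is of order $\log n$, and it cannot be reduced below $\log\log n$. The result holds in finite samples and requires no smoothness, convexity or boundedness. It is false for independent data and for known graphs: one unobserved tie per unit removes every polynomial gain that bias correction could offer. We also show that unknown dependence is as difficult as unknown heterogeneity among $n/(d+1)$ independent units. We apply the method to a prevalence estimated under nonresponse, where we find the exact minimax rate and show that not knowing the graph doubles the smoothness needed for root-$n$ inference.\\[1em]
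\textbf{Keywords} dependency graph, minimax lower bound, missing data, plug-in estimator
\end{abstract}

\section{Introduction}

Network studies often record how many ties each subject has, but not who is at the other end of them. \citet{aronow2016} showed that this can suffice for inference on a mean. They treat the network as a dependency graph \citep{baldi1989} and maximize a variance estimate over the graphs compatible with the degrees. For $n$ homoskedastic outcomes of degree $d$, their closed-form bound replaces $n$ by $\nu=n/(d+1)$. They suggested extensions to regression and causal parameters, and procedures that tolerate unknown dependence now exist for several estimators built from averages \citep{aronow2018,savje2021,leung2022}. Two basic questions remain. How short can a valid interval for a general parameter be? And how much shorter could it be if an oracle revealed the graph?

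Existing lower bounds concern particular problems. \citet{kojevnikov2023} treat inference with large clusters, and \citet{park2026} treat weighted covariances on a known graph. The closest results we know are due to \citet{garg2023}. They show that testing uniformity of an average of unequal distributions needs a sample size linear in the alphabet size when each distribution is sampled once, or twice with the pairing withheld. Even for independent data, characterizations of minimax risk usually need structure such as linearity of the parameter \citep{donoho1991}.

In this paper, we answer both questions for all parameters at once, up to logarithmic factors. Let $T$ be any measurable function of a distribution, with values in a separable metric space. An oracle can extract $\nu$ independent observations and use the best method for independent data. Without the oracle, we prove that no method improves on $T$ of the empirical distribution by more than a factor $C\log^2n$ in worst-case width. This holds even if the outcomes are known to be identically distributed and each depends on at most one other (Theorem \ref{thm:main}). The constant depends only on the confidence level. We then consider a mean with outcomes missing at random, $p$ covariates and smoothness $\beta$. The threshold for root-$\nu$ inference, which is $\beta=p/4$ when the graph is known, becomes exactly $\beta=p/2$ (Theorem \ref{thm:missing}).

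The proofs build on the old observation that contagion can imitate heterogeneity \citep{feller1943,bartlett1964}. In particular, a count of Poisson singletons and pairs is formally a normal mixture of Poisson laws \citep{kemp1966}. Our main tool is an exact version of this identity for a fixed sample size, identical marginals and bounded perturbations in any number of directions.

\section{Setting}

Outcomes $X_1,\ldots,X_n$ take values in a standard Borel space $\X$, and $X_i$ has distribution $F_i$. Write $\overline F=n^{-1}\sum_iF_i$ and $\widehat F=n^{-1}\sum_i\delta_{X_i}$.

\begin{definition}[Dependency graph]
A simple graph $\G$ on $\{1,\ldots,n\}$ is a dependency graph if the outcomes in any two disjoint sets of vertices that no edge joins form independent collections.
\end{definition}
Adding edges preserves this property. The outcomes on a set of pairwise nonadjacent vertices are mutually independent. As in \citet{aronow2016}, we are given a possibly empty graph $\G_R$ of observed edges and degree bounds $d_1,\ldots,d_n\le n-1$.

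\begin{definition}[Compatibility]
A law of $(X_1,\ldots,X_n)$ is compatible if it has a dependency graph that contains $\G_R$ and in which each vertex $i$ has degree at most $d_i$.
\end{definition}

\begin{assumption}[Unobserved edges]\label{assump:free}
Every unit may have an unobserved edge, that is, $d_0=\min_i\{d_i-\deg_{\G_R}(i)\}\ge1$.
\end{assumption}
We maintain this assumption throughout, and put
\[
d=\max_id_i,\qquad \nu=\frac n{d+1},\qquad \kappa=\frac{d+1}{d_0+1},\qquad \lambda=\log(2\kappa\nu)\le\log n .
\]
If only a common degree bound is known, then $\kappa=1$. Under the bounded-degree scaling of \citet{aronow2016}, with bounded $d_i$, $\kappa$ is bounded.

A \emph{parameter} is a measurable map $T$ from the set of all distributions on $\X$ to a separable metric space with metric $\rho$. We abbreviate $D(F,F')=\rho(T(F),T(F'))$. Fix $0<\alpha<1/2$. Unless stated otherwise, $C$ is a constant that depends only on $\alpha$ and may change between occurrences.

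\begin{definition}[Minimax radius]
The minimax radius $r_\alpha$ is the infimum of those $r$ for which some estimator $\widehat T$, possibly randomized, satisfies $\Pr\{\rho(\widehat T,T(F))>r\}\le\alpha$ for every $F$ and every compatible law with $F_1=\cdots=F_n=F$.
\end{definition}
Intervals of random length are covered too. If one has coverage $1-\alpha$ and expected length at most $\ell$ under all these laws, Markov's inequality gives $r_{\alpha+\epsilon}\le\ell/\epsilon$.

\begin{definition}[Plug-in risk]
The plug-in risk $R$ is the supremum of $\E D(\widehat F,\overline F)$ over all compatible laws, with equal or unequal marginals.
\end{definition}
The ball of radius $R/\alpha$ about $T(\widehat F)$ covers $T(\overline F)$ with probability at least $1-\alpha$. We are thus asking the plug-in estimator to work under heterogeneity, while its competitors may assume identical distributions. We compare them through a quantity that involves no dependence.

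\begin{definition}[Sampling modulus]\label{defn:modulus}
For $h>0$, let
\[
\omega(h)=\sup\ \E D\Big(\sum_gw_g\delta_{Z_g},\ \sum_gw_gP_g\Big),
\]
where the supremum is over finite families of independent variables $Z_g$ with arbitrary distributions $P_g$, and weights $0\le w_g\le h$ that sum to one.
\end{definition}
The function $\omega$ is nondecreasing. For the mean of an outcome in $[0,1]$, $\omega(h)\le\sqrt h/2$.

\section{Risk of the plug-in estimator}

The usual way to transfer a bound from independent data to a dependency graph is to color the graph and apply a convexity inequality \citep{janson2004}. This is unavailable for general $T$. We instead shift the weight of the sample, by a few random moves, onto pairwise nonadjacent vertices.

Let $v$ be a probability vector on the vertices, written as $v=\sum_gw_gq_g$ with probability vectors $q_g$ and weights $0\le w_g\le h$. A \emph{move of scale $h$} draws vertices $J_g\sim q_g$ independently and replaces $v$ by $v'$, where $v'_i=\sum_gw_g1\{J_g=i\}$. All moves are made independently of the outcomes.

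\begin{lemma}\label{lem:moves}
Start from uniform weights and make $k$ moves of scales $h_1,\ldots,h_k$, each of which may be chosen in light of the earlier ones. Suppose that the final weights are at most $h_k$ and are supported on pairwise nonadjacent vertices of a dependency graph. Then
\[
\E D(\widehat F,\overline F)\le4\sum_{j=1}^k\E\,\omega(h_j)+\E\,\omega(h_k).
\]
\end{lemma}
\begin{proof}
Fix distributions $P_1,\ldots,P_n$ and consider one move of scale $h$. Given the $J_g$, draw $Z_g\sim P_{J_g}$ independently. Unconditionally, the $Z_g$ are independent with distributions $\sum_iq_{gi}P_i$. Applying Definition \ref{defn:modulus} once conditionally and once unconditionally gives
\[
\E D\Big(\sum_iv_iP_i,\ \sum_iv_i'P_i\Big)\le2\omega(h).
\]
Use this at every move, first with $P_i=\delta_{X_i}$ conditionally on the outcomes, and then with $P_i=F_i$. It remains to compare $\sum_iv_i\delta_{X_i}$ with $\sum_iv_iF_i$ for the final weights $v$. Given the moves, the outcomes with positive weight are independent, so this comparison contributes at most $\E\,\omega(h_k)$.
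\end{proof}

\subsection{General case}

\begin{proposition}\label{prop:general}
If $\bar\omega$ is nondecreasing and concave and $\bar\omega\ge\omega$, then
\[
R\le9\,\bar\omega\big(16(1+\log\nu)/\nu\big).
\]
\end{proposition}
\begin{proof}
Let $\G$ be a dependency graph with degrees at most $d$, and let $k=\lceil\nu/16\rceil$. The first move draws $k$ vertices uniformly with replacement and gives each draw weight $1/k$. Link two draws if their vertices are equal or adjacent, and let $s$ be the number of draws in the largest connected component. The second move gives the whole weight of each component to one of its draws, chosen uniformly. It has scale $s/k$, and it leaves pairwise nonadjacent vertices. By Lemma \ref{lem:moves} and Jensen's inequality, $\E D(\widehat F,\overline F)\le9\bar\omega(\E s/k)$.

If $\nu\le16$, then $s=1$. Otherwise $k\le\nu/8$. A specified tree on $t$ draws has all its links present with probability at most $\nu^{-(t-1)}$. Counting trees gives
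\[
\Pr(s\ge t)\le\binom ktt^{t-2}\nu^{-(t-1)}\le\nu(ek/\nu)^t\le\nu e^{-t}.
\]
In both cases $\E s\le1+\log\nu$, and the result follows.
\end{proof}

\subsection{An alternative bound for small degrees}

For fixed $d$ the logarithm can be avoided by applying the pivotal step of \citet{deville1998} along the edges.

\begin{proposition}\label{prop:bounded}
We have $R\le(8d-3)\,\omega(2^{2d-1}/n)$.
\end{proposition}
\begin{proof}
Greedy edge coloring splits the dependency graph into $2d-1$ matchings. Make one move for each matching. In it, each matched pair with positive total weight gives that total to one of its endpoints, chosen with probability proportional to current weight. Other vertices keep their weights. A move at most doubles the largest weight, and zero weights stay zero. At the end, every edge has an endpoint of weight zero. Now apply Lemma \ref{lem:moves}.
\end{proof}

\section{Lower bounds}

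We now show that any valid interval yields a bound on $\omega$. Only dependence within pairs is needed.

\begin{definition}[Paired law]
A paired law on $\X^m$ with marginal $F$ is a finite mixture of laws, under each of which every coordinate has distribution $F$ and some matching is a dependency graph. The parameter $T$ is $(m,r)$-estimable if some estimator based on $m$ observations satisfies $\Pr\{\rho(\widehat T,T(F))>r\}\le\alpha$ for every $F$ and every paired law with marginal $F$.
\end{definition}

\begin{lemma}\label{lem:reduce}
If $r>r_\alpha$, then $T$ is $(m,r)$-estimable for an integer $m$ with $2\le m\le\min(n,4\kappa\nu)$.
\end{lemma}
\begin{proof}
Let $k=\lfloor(d_0+1)/2\rfloor$, so that $(d_0+1)/3\le k\le n/2$. Divide the units into $m=\lceil n/k\rceil$ blocks of size at most $k$. Given $m$ observations, copy the $a$th to all units of block $a$. If a matching is a dependency graph for the observations, the copies have a dependency graph with degrees at most $2k-1\le d_0$. Adding the edges of $\G_R$ shows that their law is compatible. An estimator with radius $r$ may therefore be applied to the copies, and its coverage is preserved under mixtures.
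\end{proof}

\subsection{Perturbations concealed by pairs}

A symmetric coupling of $F$ is a symmetric probability measure on $\X^2$ with both marginals equal to $F$. Inequalities between signed measures are understood setwise.

\begin{lemma}\label{lem:conceal}
Let $Q$ be a symmetric coupling of $F$. Let $\Delta_1,\ldots,\Delta_J$ be finite signed measures of total mass zero, and put $F_u=F+\sum_ju_j\Delta_j$. Suppose that for all $u\in[-1,1]^J$ and $t\in[0,1]^J$,
\begin{equation}\label{eq:conceal}
F_u\ge\frac F2\qquad\text{and}\qquad\sum_jt_j\,\Delta_j\otimes\Delta_j\le\frac Q{16m}.
\end{equation}
If $T$ is $(m,r)$-estimable and $U$ is uniform on $[-1,1]^J$, then $\Pr\{D(F_U,F)>2r\}\le2\alpha$.
\end{lemma}
\begin{proof}
We construct a sample that has a paired law with marginal $F$, but conditionally has a paired law with marginal $F_U$.

For a distribution $P$, a symmetric finite signed measure $B$ on $\X^2$ and a matching $M$ on $\{1,\ldots,m\}$, let $\Pi_M(P,B)$ be the product measure with a factor $B$ for each pair in $M$ and a factor $P$ for each unmatched coordinate. Put
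\[
\Pi(P,B)=\sum_M\Pi_M(P,B),
\]
where the sum includes the empty matching. Sums over matchings are also used by \citet{park2026}, on groups of boundedly many binary outcomes. Here we need positivity for all $m$.

Suppose that $B=(Q'-P\otimes P)/(4m)$ for a symmetric coupling $Q'$ of $P$. We claim that $\Pi(P,B)$ is a paired law with marginal $P$. Its total mass is one, because $B$ has total mass zero. Expanding each factor $B$ gives
\[
\Pi(P,B)=\sum_M(4m)^{-|M|}\,c_{m-2|M|}\,\Pi_M(P,Q'),
\]
where $c_k$ is the sum of $(-4m)^{-|M'|}$ over all matchings $M'$ on $k$ points. These numbers obey the monomer--dimer recursion \citep{heilmann1972}
\[
c_0=c_1=1,\qquad c_k=c_{k-1}-\frac{k-1}{4m}\,c_{k-2}.
\]
By induction, $c_k\ge c_{k-1}/2>0$ for $1\le k\le m$. This proves the claim.

Now define
\[
B_t=\frac{Q-F\otimes F}{16m}-\sum_jt_j\,\Delta_j\otimes\Delta_j .
\]
For $u\in[-1,1]^J$ and $t\in[0,1]^J$, the measure
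\[
F_u\otimes F_u+4mB_t=\Big(F_u\otimes F_u-\frac{F\otimes F}4\Big)+\Big(\frac Q4-4m\sum_jt_j\,\Delta_j\otimes\Delta_j\Big)
\]
is nonnegative by \eqref{eq:conceal}. It is symmetric with marginals $F_u$. By the claim, $\Pi(F_u,B_t)$ is a paired law with marginal $F_u$.

Fix a measurable subset of $\X^m$, and let $g(u,t)$ be its probability under $\Pi(F_u,B_t)$. This is a polynomial, and
\begin{equation}\label{eq:heat}
\frac{\partial g}{\partial t_j}+\frac12\frac{\partial^2g}{\partial u_j^2}=0\qquad(j=1,\ldots,J).
\end{equation}
Indeed, both $-\partial g/\partial t_j$ and $\frac12\partial^2g/\partial u_j^2$ are obtained by summing, over unordered pairs of coordinates, the product of $\Delta_j\otimes\Delta_j$ on that pair and the matching sum on the other $m-2$ coordinates.

We embed $U$ in a martingale by the method of \citet{bass1983}. Let $W_j$ be independent Brownian motions, let $\Phi$ be the standard normal distribution function, and put
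\[
U_j(s)=2\Phi\big(W_j(s)/\sqrt{2-s}\big)-1,\qquad0\le s\le1.
\]
These are independent continuous martingales that start at zero, and $U=U(1)$ is uniform on $[-1,1]^J$. Their quadratic variations satisfy
\[
\tau_j(s)\le\frac2\pi\int_0^1\frac{dx}{2-x}<1.
\]
By It\^o's formula and \eqref{eq:heat}, $g(U(s),\tau(s))$ is a bounded martingale. Hence
\begin{equation}\label{eq:identity}
\E\,\Pi(F_U,B_{\tau(1)})=\Pi(F,B_0).
\end{equation}

Given $(U,\tau(1))$, draw the sample from $\Pi(F_U,B_{\tau(1)})$. Conditional coverage shows that $\widehat T$ is within $r$ of $T(F_U)$ with probability at least $1-\alpha$. By \eqref{eq:identity}, it is also within $r$ of $T(F)$ with probability at least $1-\alpha$. The triangle inequality completes the proof.
\end{proof}

Because \eqref{eq:identity} is exact, there is no restriction on $J$. Lemmas \ref{lem:reduce} and \ref{lem:conceal} also hold, with the same proofs, when the marginal is restricted to a model, provided that the model contains every $F_u$.

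\subsection{From perturbations to samples}

Write $H^2(F,F')=\int(\sqrt{dF}-\sqrt{dF'})^2\le2$ for the squared Hellinger distance. The next lemma is a standard consequence of the two-point method.

\begin{lemma}\label{lem:hellinger}
If $T$ is $(m,r)$-estimable, then $D(F,F')\le Cr\{1+\sqrt m\,H(F,F')\}$ for all $F,F'$.
\end{lemma}
\begin{proof}
The total variation distance between $F^{\otimes m}$ and $F'^{\otimes m}$ is at most $\sqrt m\,H(F,F')$. If this is less than $1-2\alpha$, then under $F^{\otimes m}$ the estimator is within $r$ of both $T(F)$ and $T(F')$ with positive probability. Thus $D(F,F')\le2r$. In general, join the square-root densities by the shorter great-circle arc in $L^2$. The arc consists of square-root densities and has length at most $\pi H(F,F')/2$. Cut it into pieces of length at most $(1-2\alpha)/(2\sqrt m)$ and add the bounds.
\end{proof}

We next show that logarithmically many concealed perturbations turn a distribution into a sample from it. The scheme resembles Wright--Fisher drift and stochastic localization \citep{eldan2013}.

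\begin{proposition}\label{prop:lower}
If $T$ is $(m,r)$-estimable and $m\ge2$, then for all $h>0$,
\[
\omega(h)\le C(1+mh)\,r\log m .
\]
\end{proposition}
\begin{proof}
Fix distributions $P_g$ and weights $w_g\le h$ as in Definition \ref{defn:modulus}, and put $P=\sum_gw_gP_g$. Let $L=m^5$, and draw independent $Z_{g\ell}\sim P_g$ for $\ell=1,\ldots,L$. For an array $q$ whose rows $q_g$ are probability vectors on $\{1,\ldots,L\}$, write
\[
F[q]=\sum_{g,\ell}w_gq_{g\ell}\,\delta_{Z_{g\ell}}.
\]
Let $q^0$ have all entries equal to $1/L$.

\emph{Step 1: discretization.} Draw $m^2$ labels $(g,\ell)$ independently with probabilities $w_g/L$, and record the corresponding $Z_{g\ell}$. Given the array $Z$, these are independent draws from $F[q^0]$. A label is repeated with probability at most $m^4/L=1/m$. Replacing the value at each repetition by a fresh draw from $P_g$ would give independent draws from $P$. The unconditional law of the recorded values is therefore within $1/m$ of $P^{\otimes m^2}$ in total variation.

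Split the values into $m$ samples of size $m$, and apply the estimator to each. By Hoeffding's inequality, outside an event of probability $2\exp\{-2m(1/2-\alpha)^2\}+1/m$, more than half of the estimates are within $r$ of $T(F[q^0])$ and more than half are within $r$ of $T(P)$. So $D(F[q^0],P)\le2r$ with probability at least $1-C/m$. Since $D\le Cr\sqrt m$ always, by Lemma \ref{lem:hellinger},
\begin{equation}\label{eq:first}
\E D(F[q^0],P)\le Cr.
\end{equation}

\emph{Step 2: one perturbation.} Hold $Z$ and $q$ fixed. Put $\eta=\{32(1+mh)\}^{-1/2}<1/4$. For an array $u$ with entries in $[-1,1]$, define
\[
a_{g\ell}(u)=\eta\Big(u_{g\ell}-\sum_kq_{gk}u_{gk}\Big),\qquad q_{g\ell}(u)=q_{g\ell}\{1+a_{g\ell}(u)\}.
\]
Then $|a_{g\ell}|\le1/2$, and the rows of $q(u)$ are probability vectors. We claim that for $U$ with independent uniform entries,
\begin{equation}\label{eq:step}
\E D(F[q(U)],F[q])\le Cr.
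\end{equation}

To apply Lemma \ref{lem:conceal}, let $S_g=\sum_\ell q_{g\ell}\delta_{Z_{g\ell}}$ and set
\[
\Delta_{g\ell}=\eta w_gq_{g\ell}(\delta_{Z_{g\ell}}-S_g),\qquad
Q=\frac12\sum_{g,\ell}w_gq_{g\ell}\big(\delta_{Z_{g\ell}}\otimes\delta_{Z_{g\ell}}+S_g\otimes S_g\big).
\]
Then $Q$ is a symmetric coupling of $F[q]$, and
\[
F[q]+\sum_{g,\ell}u_{g\ell}\Delta_{g\ell}=F[q(u)]\ge F[q]/2.
\]
Dropping the negative cross terms in $\Delta_{g\ell}\otimes\Delta_{g\ell}$ and using $w_gq_{g\ell}\le h$ gives, for $t_{g\ell}\in[0,1]$,
\[
\sum_{g,\ell}t_{g\ell}\,\Delta_{g\ell}\otimes\Delta_{g\ell}\le2\eta^2hQ\le\frac Q{16m}.
\]
Therefore the set $\mathcal U=\{u:D(F[q(u)],F[q])\le2r\}$ has probability at least $1-2\alpha$.

To pass to an expectation, we bound the Hellinger distance by its value on the labels:
\[
H^2(F[q(u)],F[q(u')])\le\frac12\sum_{g,\ell}w_gq_{g\ell}\{a_{g\ell}(u)-a_{g\ell}(u')\}^2\le\frac{\eta^2h}2\|u-u'\|^2\le\frac{\|u-u'\|^2}m .
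\]
Let $\zeta(u)$ be the Euclidean distance from $u$ to $\mathcal U$. Lemma \ref{lem:hellinger} now gives
\[
D(F[q(u)],F[q])\le Cr\{1+\zeta(u)\}.
\]
The function $\zeta$ is $1$-Lipschitz. The Poincar\'e inequality for the uniform law on $[-1,1]^J$ has constant $4/\pi^2$ in every dimension, so $\var\,\zeta(U)\le1$. Since $\zeta$ vanishes on $\mathcal U$, we have $(1-2\alpha)\{\E\zeta(U)\}^2\le1$. This proves \eqref{eq:step}.

\emph{Step 3: iteration.} Starting from $q^0$, repeat the perturbation with fresh uniform variables to obtain $q^1,q^2,\ldots$. This sequence is independent of $Z$. For $|a|,|a'|\le1/2$,
\[
\sqrt{(1+a)(1+a')}=1+\frac{a+a'}2-\frac{(\sqrt{1+a}-\sqrt{1+a'})^2}2\le1+\frac{a+a'}2-\frac{(a-a')^2}{12}.
\]
At each step, given the past, $a_{g\ell}$ has mean zero, and $(a_{g\ell}-a_{gk})^2$ has mean $2\eta^2/3$ for $\ell\ne k$. After $s=\lceil18\eta^{-2}\log(Lm)\rceil$ steps, it follows that for every $g$,
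\begin{equation}\label{eq:fix}
\E\sum_{\ell\ne k}q^s_{g\ell}q^s_{gk}\le\E\sum_{\ell\ne k}\sqrt{q^s_{g\ell}q^s_{gk}}\le L\Big(1-\frac{\eta^2}{18}\Big)^s\le\frac1m .
\end{equation}

Draw $\ell_g\sim q^s_g$, independently of $Z$, and put $F^*=\sum_gw_g\delta_{Z_{g\ell_g}}$. The variables $Z_{g\ell_g}$ are independent with distributions $P_g$, so $F^*$ is the random measure in Definition \ref{defn:modulus}. The left side of \eqref{eq:fix} equals $\E(1-q^s_{g\ell_g})$. Since $H^2$ is at most twice the total variation distance, $\E H^2(F^*,F[q^s])\le2/m$. Lemma \ref{lem:hellinger} then gives $\E D(F^*,F[q^s])\le Cr$. Adding this bound, \eqref{eq:first}, and $s$ copies of \eqref{eq:step} yields
\[
\E D(F^*,P)\le C(s+2)r\le C(1+mh)\,r\log m .\qedhere
\]
\end{proof}

\section{Minimax confidence intervals}

We can now compare the plug-in interval with all others.

\begin{theorem}\label{thm:main}
Under Assumption \ref{assump:free}, there is a constant $C$, depending only on $\alpha$, such that the following hold for every sample space and every parameter $T$.
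\begin{enumerate}
\item[(i)] The plug-in interval is minimax up to logarithmic factors:
\[
r_\alpha\le R/\alpha\le C\kappa\lambda^2\,r_\alpha .
\]
\item[(ii)] For bounded degrees one logarithm suffices: $R\le Cd\,4^d\,r_\alpha\log n$.
\item[(iii)] The minimax radius is determined by the sampling modulus:
\[
\frac{\omega(1/\nu)}{C\kappa\lambda}\le r_\alpha\le R/\alpha\le C\lambda^2\,\omega(1/\nu).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Markov's inequality gives $r_\alpha\le R/\alpha$. The lower bounds on $r_\alpha$ are trivial if it is infinite. Otherwise, apply Lemma \ref{lem:reduce} and Proposition \ref{prop:lower} and let $r$ decrease to $r_\alpha$. This gives
\begin{equation}\label{eq:majorant}
\omega(h)\le C(1+\kappa\nu h)\,\lambda r_\alpha\qquad(h>0).
\end{equation}
The right side is concave and nondecreasing in $h$, so Proposition \ref{prop:general} gives (i). Proposition \ref{prop:bounded} and $\kappa\nu\le n$ give (ii). Taking $h=1/\nu$ gives the first inequality in (iii).

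For the last inequality in (iii), we may assume $\omega(1/\nu)<\infty$. Let $m=\lceil2\nu\rceil$. By Proposition \ref{prop:bounded} with $m$ units and degree one, the plug-in estimator has risk at most $5\omega(2/m)\le5\omega(1/\nu)$ under every paired law. So $T$ is $(m,5\omega(1/\nu)/\alpha)$-estimable. Proposition \ref{prop:lower} gives $\omega(h)\le C(1+\nu h)\lambda\,\omega(1/\nu)$ for all $h$, and Proposition \ref{prop:general} completes the proof.
\end{proof}

Theorem \ref{thm:main} identifies the value of knowing the graph. A graph with degrees at most $d$ has $\lceil\nu\rceil$ pairwise nonadjacent vertices. With identical marginals, an oracle therefore attains the \emph{minimax} radius for $\lceil\nu\rceil$ independent and identically distributed observations. It can do no better when the graph consists of $\nu$ disjoint cliques, since each clique may repeat a single outcome. Without the graph, and for bounded $\kappa$, the radius is instead the \emph{plug-in} error for heterogeneous independent observations of weight at most $1/\nu$, up to logarithms.

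The difference can be large. Let $\kappa=1$ and $T(F)=\log\sum_xF(\{x\})^2$ on an alphabet of size $K=\lceil\nu^{3/2}\rceil$. The oracle radius tends to zero as $\nu\to\infty$, because $O(\sqrt K)$ independent observations give any fixed accuracy \citep{acharya2017}. But $\lceil\nu\rceil$ draws from the uniform distribution show that $\omega(1/\nu)\ge\log(K/\lceil\nu\rceil)$. By part (iii), $r_\alpha$ stays bounded away from zero.

The factor in part (ii) cannot be replaced by a constant.

\begin{proposition}\label{prop:loglog}
For $\X=[0,1]$ and each $n$, there is a real parameter with $r_\alpha\le\log\{8(d+1)/\alpha\}$ and $R\ge\{1-o(1)\}\log\log n$.
\end{proposition}
\begin{proof}
Let $N_k$ be the largest multiplicity of any value among $k$ independent draws from $F$. Put $\mu_k=\E N_k$ and $T(F)=\log\mu_n$. Deleting one draw lowers $N_k$ by at most one, and does so for at most $N_k$ of the draws. The Efron--Stein inequality therefore gives $\var\,N_k\le\mu_k$. For $0<\epsilon\le1/2$ it follows that $\Pr(N_k<\epsilon\mu_k)\le4\epsilon$. Indeed, the event is empty if $\mu_k\le1/\epsilon$, and otherwise Chebyshev's inequality applies.

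Let $N$ be the largest multiplicity in a compatible sample with marginal $F$. Color its dependency graph with $d+1$ colors. Summing over colors gives $\E N\le(d+1)\mu_n$. The largest color class has size $k\ge\nu$, and $\mu_n\le(d+1)\mu_k$ by subadditivity. Hence each of the events
\[
N>\frac{2(d+1)\mu_n}\alpha,\qquad N<\frac{\alpha\mu_n}{8(d+1)}
\]
has probability at most $\alpha/2$. The estimator $\log N$ thus attains the stated radius.

For independent draws from a continuous $F$, we have $T(F)=0$. But $\exp T(\widehat F)$ is the expected maximum load when $n$ balls are thrown into $n$ bins, which is at least $\{1-o(1)\}\log n/\log\log n$ \citep{raab1998}.
\end{proof}

When degrees are large, the logarithms can be exchanged for a constant factor in the degree bound and in the error level.

\begin{proposition}\label{prop:large}
Suppose $\G_R$ is empty, every $d_i=d$, and $d+1\ge\log n$. Let $r$ exceed the minimax radius for the common degree bound $\min\{6(d+1),n-1\}$. Then $\Pr\{D(\widehat F,F)>2r\}\le2\alpha+1/n$ under every compatible law with common marginal $F$.
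\end{proposition}
\begin{proof}
Draw $I_1,\ldots,I_n$ independently and uniformly from the vertices, and apply an estimator of radius $r$ to $X_{I_1},\ldots,X_{I_n}$. Given the outcomes, these are independent draws from $\widehat F$. Given the indices, they have marginal $F$ and a dependency graph that links equal or adjacent indices. Each degree in that graph is stochastically at most a binomial variable with mean $d+1$. By Chernoff's bound, some degree exceeds $6(d+1)$ with probability at most $n2^{-6(d+1)}\le1/n$. So the estimate is within $r$ of both $T(\widehat F)$ and $T(F)$ with probability at least $1-2\alpha-1/n$.
\end{proof}

\section{Application: prevalence under nonresponse}

\citet{aronow2016} estimate HIV prevalence from a link-tracing study. Suppose that some subjects in such a study decline the test. We observe $X=(Z,A,AY)$, where $Z$ is a vector of covariates, $A$ indicates response and $Y$ is the binary outcome. Let
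\[
\pi(z)=\Pr(A=1\mid Z=z),\qquad b(z)=\Pr(Y=1\mid A=1,Z=z).
\]
If outcomes are missing at random, the prevalence is $T(F)=\E\,b(Z)$. The same parameter is the mean of a potential outcome under unconfounded treatment.

Let $\mathcal M_\beta$ be the model in which $Z$ is uniform on $[0,1]^p$, $\pi\ge1/2$, and both $\pi$ and $b$ have H\"older norm of order $\beta>0$ at most $2$. In this section $r_\alpha$ is defined with $F$ restricted to $\mathcal M_\beta$, and constants may also depend on $\beta$ and $p$. For independent data, the threshold for root-$n$ estimation is $\beta=p/4$ \citep{robins2009,liu2017}. An oracle therefore attains a radius of order $\nu^{-1/2}$ whenever $\beta>p/4$.

\begin{theorem}\label{thm:missing}
Let $\gamma(x)=x^{-1/2}+x^{-2\beta/(2\beta+p)}$. Under Assumption \ref{assump:free}, there are positive constants $c$ and $C$ such that the minimax radius in $\mathcal M_\beta$ satisfies
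\[
c\,\gamma(\kappa\nu)\le r_\alpha\le C\,\gamma(\nu).
\]
In particular, for bounded $\kappa$, a radius of order $\nu^{-1/2}$ is attainable if and only if $\beta\ge p/2$.
\end{theorem}
\begin{proof}
Both parts use a partition of $[0,1]^p$ into $K$ congruent cubes.

\emph{Lower bound.} Take $r>r_\alpha$ and $m$ from Lemma \ref{lem:reduce}, and let $K=\lceil m^{1/(2\beta+p)}\rceil^p$. Under $F$, let the three values of $(A,AY)$ have probability $1/3$ each, independently of $Z$. Fix a smooth nonzero function $\varphi$ supported inside the unit cube, with $|\varphi|\le1$ and $\int\varphi=0$. Let $\varphi_j$ be its copy on cube $j$, obtained by rescaling the argument. Put $\epsilon=c_0K^{-\beta/p}$, and let $\Delta_j$ transfer conditional probability $\epsilon\varphi_j(z)$ from $(A,AY)=(0,0)$ to $(1,1)$. Writing $f=\epsilon\sum_ju_j\varphi_j$, we have under $F_u$
\[
\pi=\frac23+f,\qquad b=\frac{1+3f}{2+3f}=\frac12+\frac{3f}4-\frac{9f^2}{4(2+3f)} .
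\]
For a small enough $c_0\le1/12$, every $F_u$ belongs to $\mathcal M_\beta$ and satisfies $F_u\ge F/2$.

Let $F^{(j)}$ be the restriction of $F$ to the event that $Z$ lies in cube $j$. Then $|\Delta_j|\le3\epsilon F^{(j)}$, and $Q=K\sum_jF^{(j)}\otimes F^{(j)}$ is a symmetric coupling of $F$. Since $144m\epsilon^2\le K$, condition \eqref{eq:conceal} holds. On the other hand, $\int f=0$ gives
\[
T(F)-T(F_u)\ge\frac9{10}\int f^2=\frac9{10}\,\epsilon^2\|\varphi\|_2^2\,\frac1K\sum_ju_j^2 .
\]
Let $\delta=(1-2\alpha)/4$. By Markov's inequality, at least half of the $|U_j|$ exceed $\delta$ with probability at least $1-2\delta>2\alpha$. Lemma \ref{lem:conceal} therefore forces $r\ge c\epsilon^2$, which has order $m^{-2\beta/(2\beta+p)}$.

The two-point argument in the proof of Lemma \ref{lem:hellinger}, applied with $\pi=2/3$ to $b=1/2$ and $b=1/2+c/\sqrt m$, gives a lower bound of order $m^{-1/2}$. Finally, $m\le4\kappa\nu$.

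\emph{Upper bound.} We use only the variance bound that underlies the closed-form interval of \citet{aronow2016}. For any square-integrable $f$,
\begin{equation}\label{eq:var}
\var\Big\{\frac1n\sum_if(X_i)\Big\}\le\frac{\var f(X_1)}\nu ,
\end{equation}
because at most $n(d+1)$ covariances are nonzero.

Let $\phi$ be an orthonormal basis, with first element $1$, for the polynomials of degree less than $\beta$ on the unit cube. Let $\phi_j$ be its copy on cube $j$, extended by zero. Define $\theta_j=(\Gamma_j,\xi_j)$ by
\[
\Gamma_j=K\,\E\{A\phi_j(Z)\phi_j(Z)'\},\qquad\xi_j=K\,\E\{AY\phi_j(Z)\},
\]
and let $\hat\theta_j$ be the corresponding sample mean. The eigenvalues of $\Gamma_j$ lie in $[1/2,1]$, and $\|\xi_j\|\le1$. Fix a smooth, compactly supported function $G(\Gamma,\xi)$ that equals the first coordinate of $\Gamma^{-1}\xi$ on this compact set. Our estimator is
\[
\widehat T=\frac1K\sum_jG(\hat\theta_j).
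\]

Let $b_K$ be the projection of $b$ onto the piecewise polynomials in $L^2(\pi\,dz)$. Then $K^{-1}\sum_jG(\theta_j)=\int b_K$. For any piecewise polynomial $q$ in the same space, orthogonality gives
\[
\int(b-b_K)=\int\pi\,(1/\pi-q)(b-b_K).
\]
Both $b$ and $1/\pi$ have piecewise Taylor approximations with uniform error at most $CK^{-\beta/p}$. So this bias is at most $CK^{-2\beta/p}$ in absolute value.

Now expand each $G(\hat\theta_j)$ about $\theta_j$. The linear part of $\widehat T-\int b_K$ is the centered sample mean of a function bounded by $C$, since the cubes are disjoint. By \eqref{eq:var}, its expected absolute value is at most $C\nu^{-1/2}$. The remainder is at most $CK^{-1}\sum_j\|\hat\theta_j-\theta_j\|^2$, which has expectation at most $CK/\nu$ by \eqref{eq:var}. Thus
\[
\E|\widehat T-T(F)|\le C\big(K^{-2\beta/p}+\nu^{-1/2}+K/\nu\big).
\]
Take $K=\lceil\nu^{1/(2\beta+p)}\rceil^p$ and apply Markov's inequality.
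\end{proof}

For example, take three covariates, Lipschitz $\pi$ and $b$, and at most one partner per subject. The minimax radius has order $n^{-1/2}$ if the partners are identified, and $n^{-2/5}$ if they are not.

The term $\nu^{-2\beta/(2\beta+p)}$ is the product of the usual rates for estimating $\pi$ and $b$, which is the standard bias bound for a doubly robust estimator. \citet{balakrishnan2023} show that bounds of this kind cannot be improved for independent data when no structure on the nuisance functions is available. Here the bound cannot be improved although the smoothness and the covariate distribution are known.

\section{Discussion}

Improvements on the plug-in estimator, such as $U$-statistics, sample splitting and higher-order influence functions, rely on knowing which observations are independent. Theorem \ref{thm:main} shows that in the unrestricted model this reliance cannot be avoided, whatever the parameter. It has a consequence for study design. Suppose degrees are bounded and a fixed fraction of subjects have all their ties recorded. The analyst can then find a linear number of independent observations and, with identical marginals, recover the oracle rate. If instead one tie per subject may be missing, Theorems \ref{thm:main} and \ref{thm:missing} apply however many other ties were recorded. This also shows why a condition like Assumption \ref{assump:free} is needed.

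We note four limitations. (i) For fixed $d$, the best factor in Theorem \ref{thm:main} lies between $\log\log n$ and $\log n$, and we have not determined it. (ii) The bounds lose a factor $\kappa$, so they do not settle the case of very unequal degrees. (iii) Theorem \ref{thm:main} requires coverage for all marginal distributions. In a smaller model Lemma \ref{lem:conceal} remains available, but the perturbations must be chosen to fit the model, as in Theorem \ref{thm:missing}. (iv) The results concern worst-case width, and they do not rule out shorter intervals at favorable distributions.

\end{document}
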